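# Calibrated Bridges: Endpoint Prediction Certifies Schrödinger Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free conditional samplers for Schrödinger bridge (SB) priors evaluate a likelihood at a velocity–score prediction of the endpoint. We call this predictor *calibrated* if it equals the conditional mean of the endpoint that the sampler actually generates. Exact SBs are calibrated at their native noise level, but practical models are trained on other couplings. We ask which of these models are calibrated. Without noise, there are many suboptimal examples. With positive noise, we prove that calibration forces the sampler to be the SB, assuming only finite fourth moments and no gradient structure. The result is stable. For a Gaussian source and any bounded target, the Kullback–Leibler divergence to the SB lies between the calibration error $\mathcal C$ and a constant times $\mathcal C^\theta$, for every $\theta<1/3$. An explicit planar family shows that no exponent above $1/3$ holds under the hypotheses of this theorem. Finally, at most one inference-time diffusion schedule can be calibrated.

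## 1 Introduction

Conditional sampling with a pretrained generative model requires a forecast of where the current state will end up. BridgeTwist [1] builds this forecast from the velocity $v_t$ and score $s_t$ of a bridge with noise level $\sigma$:
$$\mu_t(x)=x+(1-t)v_t(x)+\tfrac{\sigma^2}{2}(1-t)s_t(x).\tag{1}$$
Its Appendix D.5 tests the forecast against averages of simulated continuations. The fields in that paper come from independent or minibatch couplings [2], and the sampler changes the noise at inference time. This raises a question: *which models pass the test?*

The exact SB passes at its native noise level, because its drift is a martingale [4, 5]. The converse looks doubtful. At $\sigma=0$, every straight flow passes, and straight flows need not be optimal [6, 7]. For $\sigma>0$, calibration amounts to a vector Burgers equation, which has many rotational solutions.

Earlier characterizations use more information (Table 1). The closest are those of Daras et al. [8] and Howard et al. [9], who call calibration consistency or self-consistency. They combine it with the hypothesis that the field is a gradient, at least at one time. Darses and Nourdin [10] deduce gradient structure from both time directions. Fixed-point theorems for bridge matching [3, 11] compare entire laws. Recent optimality certificates [12, 13] require fitted dual potentials.

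**Table 1:** Characterizations of optimal or gradient dynamics.

| Work | Hypothesis | Conclusion |
|---|---|---|
| [8, 9] | calibration and a gradient field | score or Doob-transform drift |
| [10] | equal forward and backward accelerations | gradient drift |
| [3, 11] | bridge matching preserves the path law or coupling | SB |
| **This work** | **bridge matching is calibrated** | **SB, with a stability bound** |

Our key observation is that bridge matching makes $\mathbb E|X_t|^2$ a quadratic polynomial in $t$. Under calibration, the third derivative of this moment measures the rotation of the drift, so the rotation must vanish.

**Our contributions.**

- **Rigidity.** Calibration characterizes the SB (Theorem 1).
- **Stability.** The calibration error controls path-space divergences from above and below (Theorems 2 and 3).
- **Critical exponent.** The exponent $1/3$ cannot be increased (Theorem 4).
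- **Noise schedules.** An explicit formula gives the only schedule that can be calibrated (Proposition 1).

## 2 Background

**Notation.** We use Euclidean and Frobenius norms $|\cdot|$ and inner products $\langle\cdot,\cdot\rangle$, and write $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Jacobians are $(\nabla\mu)_{ij}=\partial_j\mu_i$. Throughout, $\sigma>0$, and the source $q_0$ and target $q_1$ on $\mathbb R^d$ have finite fourth moments. Neither needs a density.

### 2.1 Bridge matching

Let $\pi$ be any coupling of $q_0$ and $q_1$. The training law $\Pi$ draws $(X_0,X_1)\sim\pi$ and joins the pair by a Brownian bridge of scale $\sigma$. Let $p_t$ be its marginal density for $0<t<1$. The exact regression fields are
$$\mu_t(x)=\mathbb E_\Pi[X_1\mid X_t=x],\quad b_t(x)=\frac{\mu_t(x)-x}{1-t},\quad s_t=\nabla\log p_t,\quad v_t=b_t-\tfrac{\sigma^2}{2}s_t .$$
Thus Eq. (1) holds for every coupling.

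For a continuous schedule $g:[0,1]\to[0,\infty)$, the sampler $P_g$ is the solution with marginals $p_t$ of
$$dX_t=\big(v_t+\tfrac12g(t)^2s_t\big)(X_t)\,dt+g(t)\,dW_t,\qquad X_0\sim q_0 .$$
It exists by the superposition principle [14], because $p_t$ solves the Fokker–Planck equation with an integrable drift. It is unique and Markov because the drift is locally Lipschitz for $0<t<1$. We write $P$ for the native sampler, which has $g\equiv\sigma$ and drift $b$.

### 2.2 Schrödinger bridges and calibration

The SB $P^\star$ is the Brownian bridge mixture over the coupling $\pi^\star$ that minimizes $\int|x-z|^2/(2\sigma^2)\,d\pi+\mathrm{KL}(\pi\|q_0\otimes q_1)$. We use two standard facts.

- **(F1)** A coupling equals $\pi^\star$ if and only if its density with respect to $q_0\otimes q_1$ is $\exp(x\cdot z/\sigma^2+\varphi_0(x)+\varphi_1(z))$ for measurable real functions $\varphi_0,\varphi_1$ [15].
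- **(F2)** Suppose a process is a standard Brownian motion plus $\int\alpha\,d\tau$, where $\alpha$ is adapted to the process and $\mathbb E\int|\alpha|^2<\infty$. Then its KL divergence from Wiener measure is $\frac12\mathbb E\int|\alpha|^2$ [4, 5].

We call $P_g$ *calibrated* if $\mu_t(X_t)=\mathbb E_{P_g}[X_1\mid X_t]$ almost surely for every $t\in(0,1)$. For the native sampler, define
$$m_t(x)=\mathbb E_P[X_1\mid X_t=x],\qquad \mathcal C=\frac1{2\sigma^2}\int_0^1\frac{\mathbb E|\mu_t(X_t)-m_t(X_t)|^2}{(1-t)^2}\,dt .$$
Let $\bar\pi$ be the endpoint coupling generated by $P$, and let $\bar\Pi$ be the bridge mixture over $\bar\pi$. Then $\mathcal K=\mathrm{KL}(P\|\bar\Pi)$ measures how far the sampler's bridges are from Brownian ones. The chain rule gives
$$\mathrm{KL}(P\|P^\star)=\mathcal K+\mathrm{KL}(\bar\pi\|\pi^\star).\tag{2}$$

## 3 Theory

Section 3.1 characterizes exact calibration. Section 3.2 treats approximate calibration, and Section 3.3 varies the schedule. All proofs are in Appendix A.

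### 3.1 Calibration forces optimality

**Theorem 1.** *For every coupling $\pi$, the following are equivalent:*

1. *$P$ is calibrated;*
2. *$\partial_tb+(b\cdot\nabla)b+\frac{\sigma^2}2\Delta b=0$ on $(0,1)\times\mathbb R^d$;*
3. *$P=P^\star$.*

*Remark 1 (Where the rotation goes).* A formal calculation explains the theorem. Under statement 2, Itô's formula gives
$$\frac{d^2}{dt^2}\mathbb E|X_t|^2=2\mathbb E\big[|b|^2+\sigma^2\operatorname{div}b\big],\qquad \frac{d^3}{dt^3}\mathbb E|X_t|^2=\sigma^2\,\mathbb E|\nabla b-\nabla b^\top|^2 .$$
For a bridge mixture, $\mathbb E|X_t|^2=\mathbb E|(1-t)X_0+tX_1|^2+d\sigma^2t(1-t)$. The third derivative therefore vanishes, and $b$ is a gradient. The proof uses an integrated version of this calculation that also tolerates calibration error.

### 3.2 Approximate calibration

Put $L=\sqrt d+(\|X_0\|_4+\|X_1\|_4)/\sigma$.

**Theorem 2.** *There is an absolute constant $c$ such that, for every coupling,*
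$$\mathcal C\le\mathcal K\le c\,d\,L^2\,\mathcal C^{1/3}.$$

This bound needs no log-concavity, smoothness or connectedness of the marginals. A tail condition lets us control the other term in Eq. (2) as well.

**Theorem 3.** *Suppose $q_1$ is supported in $\{|z|\le R\}$ and $\int e^{\lambda|x|}dq_0<\infty$ for all $\lambda$. For each $\theta\in(0,1/3)$ there is $C=C(\theta,d,R,\sigma,q_0)$ such that, for every coupling,*
$$\mathcal C\le\mathrm{KL}(P\|P^\star)\le C\,\mathcal C^{\theta}.$$

Theorem 3 covers a Gaussian source with any distribution of bounded images. The quantity $\mathcal C$ requires neither the SB nor a dual potential. If $X_1'$ and $X_1''$ end two independent continuations from $X_t$, then $(\mu_t-X_1')\cdot(\mu_t-X_1'')$ is unbiased for $|\mu_t-m_t|^2$. A similar two-sample device appears in [8].

**Theorem 4.** *Let $d=2$ and $\sigma=1$. Let $q_1$ be uniform on the disc $\{|z|\le4\}$, and let $q_0=q_1*\mathcal N(0,I)$. There are couplings $\pi_k$ whose samplers $P^{(k)}$ have exactly the time marginals of $P^\star$ and satisfy, for large $k$,*
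$$\mathcal C_k\le Ck^{-6},\qquad \mathrm{KL}(P^{(k)}\|P^\star)\ge k^{-2}/C .$$
*Neither Theorem 2 nor Theorem 3 holds with an exponent above $1/3$.*

### 3.3 Inference-time diffusion schedules

**Proposition 1.** *Suppose $q_1$ is not a point mass and $P_g$ is calibrated. Then, for almost every $t$,*
$$g(t)^2=\frac{2\,\mathbb E_\Pi|X_1-\mu_t(X_t)|^2}{(1-t)\,\mathbb E\operatorname{div}\mu_t(X_t)}-\sigma^2 .\tag{3}$$
*If $q_1$ has a density, then also $g(1)=\sigma$.*

For a target with a density, a sampler with constant $g$ is therefore calibrated exactly when $g=\sigma$ and $P=P^\star$. The bridge-shaped schedules used in [1] have $g(1)\le0.004\sigma$, so they are not calibrated for any coupling with such a target. This does not affect the consistency theorem of [1], whose importance weights correct the twist.

## 4 Examples

### 4.1 Toy example

The toy model of [1] has $\sigma=1$ and a standard Gaussian source independent of $X_1$. Here $X_t\mid X_1\sim\mathcal N(tX_1,(1-t)I)$, so $(1-t)\nabla\mu_t=t\operatorname{Cov}_\Pi(X_1\mid X_t)$. Eq. (3) then requires $g(t)^2=2/t-1$, which is unbounded. No continuous schedule on $[0,1]$ is calibrated, even with exact fields and exact simulation.

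### 4.2 Ablation of the hypotheses

**Positive noise is necessary.** Take $\sigma=0$ and $X_0\sim\mathcal N(0,I_2)$, and let $X_1$ be its rotation by a right angle. Then $X_t$ determines $X_1$ and the flow is calibrated, although the optimal map is the identity. This phenomenon is known [6].

**Varying noise admits other models.** Take $\sigma=1$ and $X_0=X_1+\mathcal N(0,2I)$, with independent noise. Then $p_t=q_1*\mathcal N(0,(1-t)(2-t)I)$ and $b_t=(2-t)s_t$. With $g(t)^2=3-2t$, the sampler has drift $g^2s$. It is an ordinary reverse diffusion and is calibrated by Tweedie's formula.

## 5 Discussion

The rollout test of [1] was introduced to assess a predictor. At the native noise level, it is a complete test of Schrödinger optimality for bridge matching. It sees only conditional means, yet it controls the whole path law. Theorem 4 shows a kind of error that it detects only weakly: a fine shear flow just before the endpoint.

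**Limitations and future work.** First, we treat exact regression fields in continuous time. Second, the constant in Theorem 3 grows rapidly with $R/\sigma$, and the case $\theta=1/3$ of that theorem remains open. Third, Proposition 1 gives necessary conditions on a varying schedule but does not classify the couplings that admit one.

## A Proofs

We prove Theorem 2 first and deduce Theorems 1 and 3 from it. Dividing space by $\sigma$, we assume $\sigma=1$.

Appendices A.1–A.5 use the standard time change
$$\tau=\frac t{1-t},\qquad Y_\tau=\frac{X_t}{1-t},\qquad Z=X_1=\lim_{\tau\to\infty}\frac{Y_\tau}\tau .$$
There, $p$ and $s$ denote the density and score of $Y_\tau$, and $\mu,m$ are functions of $(\tau,y)$. The two laws become
$$\Pi:\ Y_\tau=X_0+\tau Z+B_\tau,\qquad\qquad P:\ dY_\tau=\mu_\tau(Y_\tau)\,d\tau+dW_\tau,$$
where $B$ is a Brownian motion independent of $(X_0,Z)$. Functions of $(\tau,Y_\tau)$ have the same distribution under both laws. Let $\mathcal F_\tau$ be the filtration of $Y$, and set
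$$\mathcal L=\partial_\tau+\mu\cdot\nabla+\tfrac12\Delta,\quad e=\mu-m,\quad G=\nabla\mu,\quad\Gamma=\nabla m,\quad\Sigma=\operatorname{Cov}_\Pi(Z\mid Y_\tau).$$
In these coordinates, $\mathcal C=\frac12\int_0^\infty\|e_\tau\|_2^2\,d\tau$. The letter $c$ denotes absolute constants.

### A.1 Preliminary lemmas

Call a function *regular* if it and all its spatial derivatives are $C^1$ on $(0,\infty)\times\mathbb R^d$.

**Lemma 1 (Moments).** *The field $\mu$ is regular. With $\Lambda=\Delta\mu+Gs$,*
$$\|G\|_2^2\le\frac{cdL^2}{\tau(1+\tau)},\qquad\|G-\Sigma\|_2^2\le\frac{cL^4}{\tau^3},\qquad\|\Lambda\|_2\le\frac{cdL}\tau .$$
*Moreover, $\|s\|_4$ and $\|\mathcal L\mu\|_{4/3}$ are locally bounded in $\tau>0$.*

*Proof.* Work under $\Pi$. Put $\xi=B_\tau/\sqrt\tau$ and $\bar\xi=\mathbb E[\xi\mid Y_\tau]$. Differentiating the Gaussian kernel under the integral gives regularity, $s=-\bar\xi/\sqrt\tau$, and
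$$G=-\tau^{-1/2}\mathbb E[(Z-\mu)\xi^\top\mid Y_\tau]=\Sigma+\tau^{-1}\mathbb E[(Z-\mu)X_0^\top\mid Y_\tau],\tag{4}$$
$$\Lambda=\tau^{-1}\mathbb E[(Z-\mu)(|\xi|^2-\xi\cdot\bar\xi)\mid Y_\tau],\qquad \partial_\tau\mu=\mathbb E\Big[(Z-\mu)\Big(\frac{Z\cdot\xi}{\sqrt\tau}+\frac{|\xi|^2}{2\tau}\Big)\Bigm|Y_\tau\Big].$$
Since $Z=(Y_\tau-X_0-B_\tau)/\tau$,
$$\|Z-\mu\|_4\le2\min\{\|Z\|_4,\ \|X_0+B_\tau\|_4/\tau\}\le cL(1+\tau)^{-1/2}.$$
All the bounds now follow from Hölder's inequality and $\|\xi\|_8\le c\sqrt d$. ∎

For $f\in L^2(q_1)$, the function $h_\tau(y)=\mathbb E_P[f(Z)\mid Y_\tau=y]$ has a regular version with $\mathcal Lh=0$. For bounded $f$, this follows from the strong Markov property and interior parabolic regularity. For general $f$, truncate its positive and negative parts and apply Harnack's convergence theorem. The process $h_\tau(Y_\tau)$ is a square-integrable martingale, so under $P$,
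$$f(Z)=h_\tau(Y_\tau)+\int_\tau^\infty\nabla h\cdot dW,\qquad\int_\tau^\infty\|\nabla h\|_2^2=\|f(Z)\|_2^2-\|h_\tau\|_2^2 .\tag{5}$$
This applies to each coordinate of $m$. Both $m_\tau$ and $\mu_\tau$ converge to $Z$ in $L^2(P)$, the latter because $\|\mu-Y_\tau/\tau\|_2\le\|X_0+B_\tau\|_2/\tau$.

Fix cutoffs $\eta_n(y)=\eta(y/n)$, where $0\le\eta\le1$ is smooth, compactly supported and equal to one near zero.

**Lemma 2 (Dynkin formula).** *Let $U$ be regular and $0<a<a'$. Suppose that $\|U_a\|_2$, $\|U_{a'}\|_2$ and $\int_a^{a'}(\|U\|_2^2+\|\mathcal LU\|_1)$ are finite. Then*
$$U_a(Y_a)=\mathbb E_P\Big[U_{a'}(Y_{a'})-\int_a^{a'}\mathcal LU\,d\tau\Bigm|\mathcal F_a\Big].$$

*Proof.* Let $\beta(x)=\int_0^x\arctan$. Apply Itô's formula to $\eta_n\beta(U)$, and integrate the cross term by parts against $p$. This gives
$$\frac12\int_a^{a'}\mathbb E\frac{\eta_n|\nabla U|^2}{1+U^2}=\mathbb E[\eta_n\beta(U)]\Big|_a^{a'}-\int_a^{a'}\mathbb E\Big[\eta_n\beta'(U)\mathcal LU+\beta(U)\big((\mu-s)\cdot\nabla\eta_n-\tfrac12\Delta\eta_n\big)\Big].$$
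The right side is bounded in $n$, because $|\beta'|\le2$. Fatou's lemma and Cauchy–Schwarz give $\int_a^{a'}\|\nabla U\|_1<\infty$. Now apply Itô's formula to $\eta_nU$. The extra drift $U\mathcal L\eta_n+\nabla U\cdot\nabla\eta_n$ tends to zero in $L^1$. ∎

The next lemma is a gradient formula of Bismut type [16].

**Lemma 3 (Gradient formula).** *Let $A_\tau=\int_\tau^\infty G^\top dW$. For $f$ and $h$ as above and almost every $\tau$,*
$$\nabla h_\tau(Y_\tau)=\mathbb E_P\Big[\int_\tau^\infty G^\top\nabla h\,du\Bigm|\mathcal F_\tau\Big]=\mathbb E_P[f(Z)A_\tau\mid\mathcal F_\tau].$$

*Proof.* Differentiating $\mathcal Lh=0$ gives $\mathcal L\nabla h=-G^\top\nabla h$. This is integrable on $[\tau,\infty)$ by Lemma 1 and Eq. (5). Apply Lemma 2 to each $\partial_jh$, and let $a'\to\infty$ along times at which $\|\nabla h_{a'}\|_2\to0$. The second equality follows from Eq. (5) and the Itô isometry. ∎

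### A.2 Proof of Theorem 2

The proof has four steps. Steps 1–3 bound the integral of
$$D(\tau)=\int_\tau^\infty\|G^\top-\Gamma\|_2^2\,du ,$$
and Step 4 converts this bound into one on $\mathcal K$.

In Steps 1 and 2, we apply Itô's formula after multiplying by $\eta_n(Y)$. The stochastic integrals are then martingales. By the fourth moments, Lemma 1 and Eq. (5), the extra drift terms are $O(1/n)$ in $L^1$ on compact subintervals of $(0,\infty)$.

**Step 1: control late times.** Under $\Pi$, a regular field $U$ has drift $\mathcal LU+\nabla U(Z-\mu)$. Apply Itô's formula to $Z\cdot m$ and $|Z-\mu|^2$, using $\mathcal Lm=0$ and $\mathbb E_\Pi[(Z-\mu)\cdot\mathcal L\mu]=0$. Together with Eq. (5), this gives
$$\begin{aligned}\mathbb E|Z|^2-\mathbb E[\mu_\tau\cdot m_\tau]&=\int_\tau^\infty\mathbb E\langle\Sigma,\Gamma\rangle,\\ \mathbb E|Z|^2-\mathbb E|\mu_\tau|^2&=\int_\tau^\infty\mathbb E\big[2\langle\Sigma,G\rangle-|G|^2\big],\\ \mathbb E|Z|^2-\mathbb E|m_\tau|^2&=\int_\tau^\infty\mathbb E|\Gamma|^2 .\end{aligned}$$
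Twice the first line minus the other two yields
$$\|e_\tau\|_2^2+\int_\tau^\infty\|\Gamma-\Sigma\|_2^2=\int_\tau^\infty\|G-\Sigma\|_2^2 .$$
Since $\Sigma$ is symmetric, $|G^\top-\Sigma|=|G-\Sigma|$. Lemma 1 therefore implies
$$\|e_\tau\|_2^2+D(\tau)\le cL^4/\tau^2 .\tag{6}$$
Combining this with $\|e_\tau\|_2\le2L$ gives $\mathcal C\le cL^3$.

**Step 2: use the linearity of the interpolation.** Apply Lemma 3 to the coordinates of $m$ and take the trace:
$$\mathbb E\operatorname{tr}\Gamma_\tau=\int_\tau^\infty\mathbb E\langle G^\top,\Gamma\rangle .$$
Put $Q(\tau)=\int_\tau^\infty\mathbb E[|G|^2-|\Gamma|^2]$. Expanding the square in $D$ gives, for almost every $\tau$,
$$D=Q+2\big(\mathbb E|Z|^2-\mathbb E|m|^2-\mathbb E\operatorname{tr}\Gamma\big).$$
Under $\Pi$,
$$\mathbb E[\mu_\tau\cdot Y_\tau]=\mathbb E_\pi[Z\cdot X_0]+\tau\,\mathbb E|Z|^2 .\tag{7}$$
Under $P$, Itô's formula gives $\frac d{d\tau}\mathbb E[m\cdot Y]=\mathbb E[m\cdot\mu]+\mathbb E\operatorname{tr}\Gamma$. Hence $F(\tau)=\mathbb E[e_\tau\cdot Y_\tau]$ is locally absolutely continuous, and
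$$D=Q+2F'+2\,\mathbb E[m\cdot e].\tag{8}$$

Next, $|G|^2-|\Gamma|^2\le2\langle G,\nabla e\rangle$. For almost every time, $pG^\top e$ and its divergence are integrable, so $\mathbb E\langle G,\nabla e\rangle=-\mathbb E[e\cdot\Lambda]$. Thus
$$Q(\tau)\le\bar Q(\tau):=cdL\int_\tau^\infty\frac{\|e_u\|_2}u\,du .$$
We also have $|F|\le cL(1+\tau)\|e\|_2$ and $|\mathbb E[m\cdot e]|\le L\|e\|_2$.

**Step 3: integrate in time.** Fix $T\ge1$. By Fubini and Cauchy–Schwarz,
$$\int_0^{2T}\bar Q=cdL\int_0^\infty\min\{1,2T/u\}\,\|e_u\|_2\,du\le cdL\sqrt{T\mathcal C}.$$
Let $w$ rise linearly from $0$ to $1$ on $[0,1/T]$, equal $1$ on $[1/T,T]$, and fall linearly to $0$ on $[T,2T]$. Multiply Eq. (8) by $w$ and integrate by parts. The boundary terms vanish because $F$ is bounded near zero. We obtain
$$\int_{1/T}^TD\le\int_0^{2T}\big(\bar Q+2|w'||F|+2L\|e\|_2\big)\le cdL\sqrt{T\mathcal C}.$$
On $[0,1/T]$, use $D\le2Q+4\int_\tau^\infty\|\Gamma\|_2^2\le2\bar Q+4L^2$. On $[T,\infty)$, use Eq. (6). Altogether,
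$$\int_0^\infty D\le c\big(dL\sqrt{T\mathcal C}+L^4/T\big).$$
If $\mathcal C=0$, let $T\to\infty$. Otherwise take $T=1+L^2\mathcal C^{-1/3}$. Since $\mathcal C\le cL^3$ and $L\ge1$, both cases give
$$\mathcal C+\int_0^\infty D\le cdL^2\mathcal C^{1/3}.\tag{9}$$

**Step 4: condition on the endpoint.** Work under $P$, and enlarge the filtration to $\mathcal G_\tau=\mathcal F_\tau\vee\sigma(Z)$. Let $0<a<a'$, let $f$ be bounded, and let $\Phi$ be bounded and $\mathcal F_a$-measurable. Eq. (5) and Lemma 3 give
$$\mathbb E[\Phi f(Z)(W_{a'}-W_a)]=\mathbb E\Big[\Phi\int_a^{a'}\nabla h\,d\tau\Big]=\mathbb E\Big[\Phi f(Z)\int_a^{a'}A_\tau\,d\tau\Big].$$
By Lemma 1, $\|A_\tau\|_2^2$ is integrable near zero, so the identity extends to $a=0$. Lévy's characterization now shows that $\widetilde W=W-\int\mathbb E[A_\tau\mid\mathcal G_\tau]\,d\tau$ is a $\mathcal G$-Brownian motion.

It follows that $Y_\tau-X_0-\tau Z=\widetilde W_\tau+\int_0^\tau\alpha$, where
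$$\alpha_\tau=\mathbb E[\mu_\tau-Z+A_\tau\mid\mathcal G_\tau]=e_\tau+\mathbb E\Big[\int_\tau^\infty(G^\top-\Gamma)\,dW\Bigm|\mathcal G_\tau\Big].$$
The last term has mean zero given $\mathcal F_\tau$. Therefore
$$\|e_\tau\|_2^2\le\|\alpha_\tau\|_2^2\le\|e_\tau\|_2^2+D(\tau).$$
Under $\bar\Pi$, the pair $(X_0,Z)$ has the same law as under $P$, and $Y_\tau-X_0-\tau Z$ is an independent Brownian motion. Applying (F2) conditionally on $(X_0,Z)$ gives $\mathcal K=\frac12\int_0^\infty\|\alpha_\tau\|_2^2$. Eq. (9) completes the proof. ∎

### A.3 Proof of Theorem 1

In the original coordinates, the space-time generator applied to $\mu=x+(1-t)b$ equals $(1-t)$ times the left side of statement 2. That statement is therefore equivalent to $\mathcal L\mu=0$. Calibration implies this because $\mathcal Lm=0$. Conversely, if $\mathcal L\mu=0$, then $\mu_\tau(Y_\tau)$ is a square-integrable martingale by Lemma 1. Its limit is $Z$, so $\mu=m$.

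If $P=P^\star$, then $\mathcal K=0$, and Theorem 2 gives $\mathcal C=0$. By continuity, $\mu=m$.

Finally, suppose $P$ is calibrated. Theorem 2 gives $P=\bar\Pi$. Use a subscript $x$ for conditioning on $X_0=x$. Under $\bar\Pi_x$, the process $Y$ has positive marginal densities. Its drift in its own filtration is $\nabla\log\psi_x$, where
$$\psi_x(\tau,y)=\int e^{z\cdot(y-x)-\tau|z|^2/2}\,\bar\pi_x(dz).$$
Uniqueness of the semimartingale decomposition gives $\nabla\log\psi_x=\mu$ everywhere, for $q_0$-almost every $x$. Fix one such point $x'$. Then $\psi_x(1,\cdot)$ is proportional to $\psi_{x'}(1,\cdot)$, and uniqueness of Laplace transforms gives
$$\bar\pi_x(dz)\propto e^{z\cdot(x-x')}\,\bar\pi_{x'}(dz).$$
Integrating over $x$ shows that $\bar\pi_{x'}$ is equivalent to $q_1$. Thus $\bar\pi$ has the form in (F1), and $P=\bar\Pi=P^\star$. ∎

### A.4 Proof of Theorem 3

The lower bound follows from Theorem 2 and Eq. (2). For the upper bound, it suffices to prove that, for every $\vartheta\in(0,1)$,
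$$\mathrm{KL}(P\|P^\star)\le C\,\mathcal K^\vartheta .\tag{10}$$
Here $C$ depends only on $\vartheta,d,R,q_0$. Note that $|\mu|\le R$.

Put $\kappa(x)=\mathrm{KL}(P_x\|\bar\Pi_x)$, so that $\int\kappa\,dq_0=\mathcal K$. By Markov's inequality, we can fix $x'$ outside any given null set with $\kappa(x')\le3\mathcal K$ and $|x'|\le3\mathbb E|X_0|$. Define
$$\tilde\pi_x(dz)\propto e^{z\cdot(x-x')}\bar\pi_{x'}(dz),\qquad\tilde\pi(dx,dz)=q_0(dx)\,\tilde\pi_x(dz),\qquad\ell=1+|x-x'|.$$

**Step 1: compare two starting points.** Let $\nu$ and $\nu'$ be the laws of $Y_\ell$ under $P_x$ and $P_{x'}$. Under $P_x$, the path $Y_\tau+(1-\tau/\ell)(x'-x)$ starts at $x'$ and reaches $Y_\ell$ at time $\ell$. Its drift differs from that of $P_{x'}$ by at most $2R+1$. Girsanov's theorem gives
$$\int(d\nu/d\nu')^2\,d\nu'\le e^{(2R+1)^2\ell},\qquad\text{and hence}\qquad\mathrm{KL}(\nu\|\nu')\le C\ell .$$
By the Markov property and data processing, the first bound also holds for $\bar\pi_x$ and $\bar\pi_{x'}$, in either order. These kernels are therefore equivalent to each other and to $q_1$. Since $\tilde\pi_x\ge e^{-2R\ell}\bar\pi_{x'}$,
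$$\chi^2(\bar\pi_x\|\tilde\pi_x)\le e^{C\ell}.\tag{11}$$

**Step 2: use the Markov property at time $\ell$.** Write $\mathrm H^2(\lambda,\lambda')=\int(\sqrt{d\lambda}-\sqrt{d\lambda'})^2$, which is at most $\mathrm{KL}(\lambda\|\lambda')$. Let $\mathsf T_y$ reweight a law by $e^{z\cdot(y-x)-\ell|z|^2/2}$ and normalize it.

Given $Y_\ell=y$, the law of $Z$ is $\mathsf T_y\bar\pi_x$ under $\bar\Pi_x$ and $\mathsf T_y\tilde\pi_x$ under $\bar\Pi_{x'}$. Under $P_x$ and $P_{x'}$, the two conditional laws coincide. The chain rule and the triangle inequality give
$$\int\mathrm H^2(\mathsf T_y\bar\pi_x,\mathsf T_y\tilde\pi_x)\,(\nu\wedge\nu')(dy)\le2\kappa(x)+2\kappa(x').$$
On $\{|z|\le R\}$, the logarithm of the weight has oscillation at most $o(y)=2R|y-x|+\ell R^2/2$. For any two laws,
$$\inf_{a\ge0}\int(\sqrt{d\lambda}-a\sqrt{d\lambda'})^2=1-(1-\mathrm H^2/2)^2\in[\mathrm H^2/2,\ \mathrm H^2].$$
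Applying $\mathsf T_y$ to both laws multiplies this infimum by at least $e^{-o(y)}$. Hence the integrand above is at least $\frac12e^{-o(y)}\mathrm H^2(\bar\pi_x,\tilde\pi_x)$.

We have $\mathbb E_\nu|y-x|\le R\ell+\sqrt{d\ell}$ and $\mathbb E_\nu\log_+(d\nu/d\nu')\le\mathrm{KL}(\nu\|\nu')+1$. Jensen's inequality gives
$$\int e^{-o}\,d(\nu\wedge\nu')=\mathbb E_\nu\exp\Big(-o-\log_+\frac{d\nu}{d\nu'}\Big)\ge e^{-C\ell}.$$
Consequently,
$$\mathrm H^2(\bar\pi_x,\tilde\pi_x)\le e^{C\ell}(\kappa(x)+\mathcal K).\tag{12}$$

**Step 3: return to relative entropy.** For $u\ge0$,
$$u\log u-u+1\le C\,|\sqrt u-1|^{2\vartheta}\,|u-1|^{2-2\vartheta},$$
as one checks by comparing the two sides at $0$, $1$ and $\infty$. Eqs. (11) and (12), two applications of Hölder's inequality and the exponential moments of $q_0$ give
$$\mathrm{KL}(\bar\pi\|\tilde\pi)\le C\int e^{C\ell}(\kappa+\mathcal K)^\vartheta\,dq_0\le C\mathcal K^\vartheta .$$

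By (F1), $\log(d\pi^\star/d\tilde\pi)$ is a function of $x$ plus a function of $z$. The first is a difference of two $R$-Lipschitz log-normalizers, so it is integrable. The sum therefore has the same integral under $\bar\pi$ and $\pi^\star$. This gives the Pythagorean identity [17]
$$\mathrm{KL}(\bar\pi\|\tilde\pi)=\mathrm{KL}(\bar\pi\|\pi^\star)+\mathrm{KL}(\pi^\star\|\tilde\pi).$$
Thus $\mathrm{KL}(\bar\pi\|\pi^\star)\le C\mathcal K^\vartheta$. Theorem 2 and $\mathcal C\le cL^3$ give $\mathcal K\le C$, so Eq. (2) yields Eq. (10). ∎

### A.5 Proof of Proposition 1

Under $P_g$, we have $dY=(\mu+\frac{g^2-1}2s)\,d\tau+g\,dW$. Calibration and the Markov property make $\mu_\tau(Y_\tau)$ a martingale, so $d\mu=gG\,dW$. Apply Itô's formula to $\mu\cdot Y$ with the cutoffs of Appendix A.2, and use $\mathbb E[\mu\cdot s]=-\mathbb E\operatorname{tr}G$. For almost every $\tau$,
$$\frac d{d\tau}\mathbb E[\mu\cdot Y]=\mathbb E|\mu|^2+\frac{g^2+1}2\,\mathbb E\operatorname{tr}G .$$
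Comparing with Eq. (7) gives
$$\frac{g^2+1}2\,\mathbb E\operatorname{tr}G=\mathbb E\operatorname{tr}\Sigma .\tag{13}$$
The right side is positive, because under $\Pi$ the law of $Z$ given $Y_\tau$ is equivalent to $q_1$. Undoing the changes of variables gives Eq. (3).

Now suppose $q_1$ has a density. Choose $M$ so that the event $E=\{q_1(Z)\le M,\ |Y_\tau|\le M\tau\}$ has $\Pi$-probability at least $3/4$ for all $\tau\ge1$. On $E$, the joint density of $(Z,Y_\tau)$ is at most $M\tau^{-d/2}$. Integrating first in $z$ and then in $y$ gives
$$\Pi\big(E\cap\{|Z-\mu|\le\delta\tau^{-1/2}\}\big)\le C_dM^{d+1}\delta^d .$$
For a small fixed $\delta$, it follows that $\mathbb E\operatorname{tr}\Sigma\ge\delta^2/(2\tau)$. By Eq. (4),
$$\Big|\frac{\mathbb E\operatorname{tr}G}{\mathbb E\operatorname{tr}\Sigma}-1\Big|\le\frac{\|X_0\|_2}{\tau\sqrt{\mathbb E\operatorname{tr}\Sigma}}\longrightarrow0\qquad(\tau\to\infty).$$
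Eq. (13) and the continuity of $g$ give $g(1)=1$. ∎

### A.6 Proof of Theorem 4

We return to the coordinates $(t,x)$ and put $r=1-t$. Let $\phi_a$ be the density of $\mathcal N(0,aI_2)$. Constants $C$ do not depend on $k$, $t$ or $x$.

By (F1), $\pi^\star$ has density $q_1(z)\phi_1(x-z)$. Its marginals are $p_t=q_1*\phi_r$, and its drift is $b^\star=\nabla\log p_t$.

**Step 1: add a shear.** Fix a nonzero smooth function $\zeta$ supported in the unit disc. Define
$$\Psi(z)=k^{-1}\zeta(z)\sin(kz_2),\qquad j=\varepsilon\,(\partial_2\Psi,-\partial_1\Psi),$$
$$\pi_k(x,z)=q_1(z)\phi_1(x-z)+j(z)\cdot\nabla\phi_{1/2}(x-z).$$
Since $|\nabla\phi_{1/2}|\le4\phi_1$, a small fixed $\varepsilon>0$ makes $\pi_k$ nonnegative for all $k\ge1$. The added term integrates to zero in $x$. It also integrates to zero in $z$, because $\operatorname{div}j=0$. Thus $\pi_k$ couples $q_0$ and $q_1$.

Write $X_t=Z+r(X_0-Z)+\sqrt{tr}\,\xi$, with $\xi$ an independent standard Gaussian. The joint density of $(X_t,Z)$ is then
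$$q_1(z)\phi_r(x-z)+r\,j(z)\cdot\nabla\phi_\rho(x-z),\qquad\rho=\frac{1-t^2}2\in[r/2,r].$$
Integrating by parts in $z$ shows that $p_t$ is unchanged and that the drift is exactly
$$b=b^\star+V,\qquad V=J/p,\qquad J=j*\phi_\rho .$$

**Step 2: bound the shear.** We claim that, for $i\in\{1,2\}$ and multi-indices $|\gamma|\le2$,
$$(1+|b^\star|+|\nabla b^\star|)\,\frac{|\partial^\gamma J_i|}p\le C\,k^{\gamma_2+1-i}\,(1+k^2r)^{-4}.\tag{14}$$
Indeed, $\partial^\gamma j_i=k^{\gamma_2+1-i}\operatorname{Re}(a(z)e^{\mathrm ikz_2})$. Here $a$ is supported in the unit disc, and each of its derivatives is bounded uniformly in $k$. Integrating by parts $n$ times in $z_2$ gives
$$|\partial^\gamma J_i(x)|\le C\,k^{\gamma_2+1-i}(k\sqrt r)^{-n}\int_{|z|\le1}\Big(1+\frac{|x-z|}{\sqrt r}\Big)^n\phi_\rho(x-z)\,dz .$$

For $|x|\le3$, the integral is bounded. So are $1/p$, $b^\star$ and $\nabla b^\star$, because $q_1$ is a positive constant on the unit disc around $x$.

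For $|x|>3$, bound $p(x)$ below by integrating over the disc of radius $1/2$ centred at $2x/|x|$. For $|z|\le1$, this gives
$$\frac{\phi_\rho(x-z)}{p(x)}\le C\exp\Big(-\frac{(|x|-1)^2-(|x|-3/2)^2}{2r}\Big)\le Ce^{-|x|/(4r)}.$$
In this region $|b^\star|+|\nabla b^\star|\le C|x|/r^2$, because $Z$ is bounded. The exponential absorbs all polynomial factors. Taking $n=0$ and $n=8$ proves Eq. (14).

**Step 3: bound the calibration error.** Let $\mathcal L=\partial_t+b\cdot\nabla+\frac12\Delta$. We have $(\partial_t+\frac12\Delta)p=0$ and $(\partial_t+\frac12\Delta)J=\frac r2\Delta J$. Since $b^\star$ solves the Burgers equation,
$$\mathcal Lb=\frac{r\,\Delta J}{2p}+(V\cdot\nabla)b^\star+\frac{J_1\partial_1J+J_2\partial_2J}{p^2}-(V\cdot b^\star)V .$$
In $J_2\partial_2J$, the factor $k$ from the derivative cancels the factor $k^{-1}$ from $J_2$. Eq. (14) therefore gives $|\mathcal Lb|\le C(1+k^2r)^{-3}$.

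The predictor $\mu$ is bounded and satisfies $\mathcal L\mu=r\mathcal Lb$. Itô's formula yields
$$|\mu_t-m_t|\le C\int_0^ru\,(1+k^2u)^{-3}\,du\le C\min\{r^2,k^{-4}\}.$$
Hence $\mathcal C_k\le C\int_0^1\min\{r^2,k^{-8}r^{-2}\}\,dr\le Ck^{-6}$.

**Step 4: bound the divergence below.** In $L^2(dx)$, we have $\|j\|\ge1/C$ for large $k$ and $\|\nabla j\|\le Ck$. Also $\|J-j\|\le\sqrt{2\rho}\,\|\nabla j\|$. Thus $\|J\|\ge\|j\|/2$ whenever $r\le k^{-2}/C'$, for a suitable constant $C'$. Since $V$ is bounded and $p\le1$, Girsanov's theorem gives
$$\mathrm{KL}(P^{(k)}\|P^\star)=\frac12\int_0^1\!\!\int\frac{|J|^2}p\,dx\,dt\ge\frac{k^{-2}}C .$$
These two bounds exclude every exponent above $1/3$ in Theorem 3. They also exclude such an exponent in Theorem 2, because Eq. (10) with $\vartheta$ close to one would transfer it to Theorem 3. ∎
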